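\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=30mm]{geometry}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\ri}{\operatorname{ri}}
\newcommand{\obj}{\mathit{obj}}
\newcommand{\UBD}{\mathit{UBD}}
\newcommand{\LBD}{\mathit{LBD}}

\title{A reflection argument for the finite convergence of joint
decomposition for multiscenario nonconvex mixed-integer nonlinear programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof that the joint decomposition method of Ogbe
and Li finds an $\epsilon$-optimal solution in finitely many iterations. The
original theorem has three alternative conditions, and its proof uses a
different result from the theory of Benders decomposition for each. We
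replace all three results with one elementary construction, in which a later
iterate is reflected through an earlier one. The cuts force the reflected
point to be expensive, while the reflected primal solution shows that it is
not. The argument needs neither bounds on Lagrange multipliers nor extreme
points of a dual polyhedron. It also shows that, under the standing
assumptions of the method, the three conditions can be deleted from the
theorem.
\end{abstract}

\section{Introduction}

Multiscenario nonconvex mixed-integer nonlinear programs describe the design
of systems that must operate under many different conditions. Because of
their size, they are often solved by decomposition. \textit{Benders
decomposition} (BD) \cite{benders} and \textit{generalized Benders
decomposition} (GBD) \cite{geoffrion} fix the complicating variables and turn
the multipliers of the remaining convex problem into cuts.
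\textit{Lagrangian decomposition} (LD) relaxes the constraints that tie the
scenarios together, and \textit{cross decomposition} \cite{vanroy} alternates
between the two approaches. Ogbe and Li \cite{ogbeli} developed such a
combination for nonconvex problems, called \textit{joint decomposition} (JD).
Their main result \cite[Theorem~1]{ogbeli} assumes compactness, a Slater
condition and a feasible starting point. It states that JD stops after
finitely many iterations with an $\epsilon$-optimal solution in each of the
following cases:
\begin{enumerate}
\item[(a)] the non-complicating variables range over polyhedra;
\item[(b)] the complicating variables range over a finite set;
\item[(c)] only finitely many GBD iterations have an infeasible Benders
primal problem.
\end{enumerate}

The difficulty is to show that the GBD iterations come to an end. For (a),
the proof in \cite{ogbeli} cites the finite termination of BD, which rests on
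the extreme points and rays of a dual polyhedron. For (b), it cites
\cite[Theorem~2.4]{geoffrion}. For (c), it follows
\cite[Theorem~2.5]{geoffrion} and passes to a limit in the cuts, in the
manner of Kelley \cite{kelley}. This step needs the local uniform boundedness
of the multiplier sets, which is taken from \cite[Lemma~2.1]{geoffrion}.

Other convergence arguments are available for related methods. Hogan
\cite{hogan} derived the convergence of GBD from a general theory of cutting
plane algorithms. Boyd \cite{boyd} proved finite convergence for cuts that
are deepest for a polyhedron in an arbitrary norm; see the account of Lamothe
et al.\ \cite{lamothe}. Hosseini and Turner \cite{hosseini} proved finite
convergence of BD for piecewise linear normalizations of the cuts. More
recently, Fang et al.\ \cite[Proposition~2]{fang} allowed arbitrary optimal
dual solutions for linear subproblems that are always feasible, by comparing
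optimal faces. The last three results are confined to polyhedral problems.

The goal of this paper is to prove the theorem of Ogbe and Li by a single
argument. A cut is affine, so if it is lower at a later iterate $z'$ than at
the point $z$ where it was generated, then it is higher by the same amount at
the reflected point $2z-z'$. This is true whatever its slope. Reflecting the
primal solutions as well gives an upper estimate at $2z-z'$, and the two
estimates are incompatible. Conditions (a)--(c) are never used. Stepping
beyond a point to control a slope is familiar from the proof that convex
functions are locally Lipschitz \cite[Section~10]{rockafellar}, and moving
slightly toward a Slater point is also a standard device. We are not aware of
an earlier use of this construction for GBD, or of an earlier proof that
(a)--(c) are superfluous.

Section~2 states the problem, the assumptions and the subproblems. Section~3
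recalls the basic JD algorithm and proves the theorem; the new argument is in
Section~3.2. Section~4 treats the enhanced algorithm of \cite{ogbeli}, and
Section~5 concludes.

\section{Problem formulation and classical decomposition methods}

The problem studied in \cite{ogbeli} is
\begin{equation}\label{eq:P}\tag{P}
\begin{split}
\obj_{\mathrm P}=\min\;& \sum_{\omega=1}^s c_\omega^Tx_\omega\\
\text{s.t.}\;\;& x_0=H_\omega x_\omega,\quad
 A_\omega x_\omega+B_\omega y_\omega\le 0,\quad \forall\omega\in\{1,\dots,s\},\\
& x_0\in X_0,\quad x_\omega\in X_\omega,\quad y_\omega\in Y_\omega,
 \quad \forall\omega\in\{1,\dots,s\},
\end{split}
\end{equation}
where each $X_\omega$ is convex, while $X_0$ and $Y_\omega$ need not be. We
collect the \textit{complicating variables} in $z=(x_0,y_1,\dots,y_s)$ and
the others in $x=(x_1,\dots,x_s)$. We write $c^Tx$ for the objective, and
\[
Z=X_0\times Y_1\times\dots\times Y_s,\qquad X=X_1\times\dots\times X_s .
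\]
We also write $X=L\cap C$, where $L$ is a polyhedron and $C$ is convex.
Typically $L$ holds the linear constraints of $X$ and $C$ the nonlinear ones,
and either set may be the whole space. The relative interior of $C$ is
denoted by $\ri C$. The two standing assumptions of \cite{ogbeli} are in
force throughout.

\begin{assumption}\label{ass:compact}
The sets $Z$ and $X$ are nonempty and compact.
\end{assumption}

\begin{assumption}[Slater condition]\label{ass:slater}
If \eqref{eq:P} is feasible with $z$ fixed at a point of $Z$, then for this
$z$ it has a feasible solution $\bar x\in\ri C$.
\end{assumption}

\begin{remark}
The Slater condition is not spelled out in \cite{ogbeli}, so we adopt its
weakest usual form, in which no linear inequality has to be strict. If a
feasible point in $\ri X$ is assumed, take $C=X$. If the nonlinear convex
inequalities defining $X$ are assumed to hold strictly, let $C$ be the set
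they define. If feasibility is assumed to survive all small changes in the
right-hand sides of the linear constraints displayed in \eqref{eq:P}, then
there is a feasible point in $\ri X$, because linear maps commute with $\ri$
on convex sets \cite[Theorem~6.6]{rockafellar}.
\end{remark}

The proofs use two textbook facts about convexity
\cite[Theorem~6.1 and Corollary~10.1.1]{rockafellar}:
\begin{enumerate}
\item[(F1)] if $x\in C$, $\bar x\in\ri C$ and $0<\delta<1$, then
$(1-\delta)x+\delta\bar x\in\ri C$;
\item[(F2)] a convex function that is finite on a whole Euclidean space is
continuous.
\end{enumerate}

\subsection{Generalized Benders decomposition}

For any $z$, whether or not it lies in $Z$, the Benders primal subproblem of
scenario $\omega$ is
\begin{equation}\label{eq:BPP}\tag{BPP$_\omega$}
v_\omega(z)=\min\{c_\omega^Tx_\omega:\ x_0=H_\omega x_\omega,\
A_\omega x_\omega+B_\omega y_\omega\le0,\ x_\omega\in X_\omega\},
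\end{equation}
with value $+\infty$ if it is infeasible. The Benders feasibility subproblem
is
\begin{equation}\label{eq:BFP}\tag{BFP$_\omega$}
\begin{split}
\phi_\omega(z)=\min\;&\|r_\omega\|\\
\text{s.t.}\;\;& x_0=H_\omega x_\omega+r_\omega^+-r_\omega^-,\quad
A_\omega x_\omega+B_\omega y_\omega\le r_\omega^0,\\
& x_\omega\in X_\omega,\quad r_\omega=(r_\omega^+,r_\omega^-,r_\omega^0)\ge0 .
\end{split}
\end{equation}
Any norm may be used here; \cite{ogbeli} adds the norms of the three blocks.
Put $r=(r_1,\dots,r_s)$ and $\|r\|=\sum_\omega\|r_\omega\|$. Let $Q$ be the
set of all triples $(z,x,r)$ that satisfy the constraints of \eqref{eq:BFP}
for every $\omega$. This set is closed and convex, and it is described by
finitely many affine inequalities together with the condition $x\in C$.
Summing over the scenarios gives
\begin{equation}\label{eq:values}
\begin{split}
v(z)&:=\textstyle\sum_\omega v_\omega(z)=\min\{c^Tx:(z,x,0)\in Q\},\\
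\phi(z)&:=\textstyle\sum_\omega\phi_\omega(z)=\min\{\|r\|:(z,x,r)\in Q\}.
\end{split}
\end{equation}
The function $\phi$ is convex because $Q$ is, and finite because the slacks
can absorb any violation. By (F2), it is continuous.

Suppose that one of the two subproblems has been solved at $\hat z$, with
optimal value $\obj$ and Lagrange multipliers $\mu_\omega$ and
$\lambda_\omega\ge0$ for its equality and inequality constraints. The
resulting cut function is
\[
\ell_\omega(z)=\obj+\mu_\omega^T(x_0-\hat x_0)
+\lambda_\omega^TB_\omega(y_\omega-\hat y_\omega).
\]
By the definition of multipliers, $\obj$ is the minimum of the Lagrangian of
the subproblem at $\hat z$. Replacing $\hat z$ by $z$ just adds the last two
terms above to that Lagrangian, so $\ell_\omega(z)$ is its minimum at $z$.
Weak duality now gives
\begin{equation}\label{eq:cut}
\ell_\omega\le v_\omega\ \text{ for \eqref{eq:BPP}},\qquad
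\ell_\omega\le\phi_\omega\ \text{ for \eqref{eq:BFP}},
\end{equation}
on the whole space, with equality at $\hat z$.

The algorithm keeps bounds $\LBD$ and $\UBD$ on $\obj_{\mathrm P}$. To
\textit{evaluate} $\hat z$ means the following. If $v(\hat z)<\infty$, solve
every \eqref{eq:BPP} and store the \textit{optimality cuts}
$\eta_\omega\ge\ell_\omega(z)$. If in addition $\hat z\in Z$ and
$v(\hat z)<\UBD$, make this solution the incumbent and set $\UBD=v(\hat z)$.
If $v(\hat z)=\infty$, solve every \eqref{eq:BFP} and store the
\textit{feasibility cuts} $0\ge\ell_\omega(z)$.

\subsection{Lagrangian decomposition}

At LD iteration $k$, vectors $\pi_1^k,\dots,\pi_s^k$ are given, and the
Lagrangian subproblems are
\begin{align*}
\obj_{\mathrm{LS}_0^k}&=\min\{\textstyle\sum_\omega(\pi_\omega^k)^Tx_0:\
 x_0\in X_0\cap D^k\},\\
\obj_{\mathrm{LS}_\omega^k}&=\min\{c_\omega^Tx_\omega
 -(\pi_\omega^k)^TH_\omega x_\omega:\
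 A_\omega x_\omega+B_\omega y_\omega\le0,\\
&\hspace{42mm} x_\omega\in X_\omega,\ y_\omega\in Y_\omega,\
 H_\omega x_\omega\in D^k\}.
\end{align*}
They yield the value
$\obj_{\mathrm{LS}^k}=\obj_{\mathrm{LS}_0^k}
+\sum_{\omega}\obj_{\mathrm{LS}_\omega^k}$ and the \textit{Lagrangian cuts}
\[
\eta_\omega\ge\obj_{\mathrm{LS}_\omega^k}+(\pi_\omega^k)^Tx_0,
\qquad\forall\omega\in\{1,\dots,s\}.
\]
The set $D^k$ expresses the tightening introduced in
\cite[Section~3.3]{ogbeli}:
\[
D^k=\bigl\{x_0:\ \textstyle\sum_\omega
[\obj_{\mathrm{LS}_\omega^i}+(\pi_\omega^i)^Tx_0]\le\UBD
\ \text{ for all } i<k\bigr\}.
\]
In the scenario subproblems we apply it to the copy $H_\omega x_\omega$ of
$x_0$. Omitting it there would not affect any proof below.

\section{Finite convergence of the joint decomposition method}

\subsection{The basic joint decomposition algorithm}

The relaxed master problem of JD contains all cuts stored so far:
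\begin{equation}\label{eq:JRMP}\tag{JRMP}
\begin{split}
\obj_{\mathrm{JRMP}}=\min_{z,\eta}\;&\eta_0\\
\text{s.t.}\;\;&\eta_0\ge\textstyle\sum_{\omega=1}^s\eta_\omega,\quad
\LBD\le\eta_0\le\UBD,\quad z\in Z,\\
&\text{all stored optimality, feasibility and Lagrangian cuts.}
\end{split}
\end{equation}
Table~\ref{tab:JD} gives the algorithm. In \cite{ogbeli}, step (1.a) fixes
$x_0$ and solves the scenario problems or their feasibility versions. Step
(1.c) takes multipliers from a restricted Dantzig--Wolfe master problem,
which is initialized with the feasible starting point. Our proof does not
depend on these rules, so we allow arbitrary choices. As in \cite{ogbeli},
subproblems are solved exactly and return the solutions and multipliers that
a step asks for. When these are not unique, any of them may be returned.

\begin{table}[htb]
\caption{The basic joint decomposition algorithm of \cite{ogbeli}}
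\label{tab:JD}
\centering
\begin{tabular}{lp{0.82\textwidth}}
\hline
\multicolumn{2}{l}{\textbf{Initialization}}\\
(I) & Fix $\epsilon>0$. Start with no cuts, $k=1$, $\UBD=+\infty$ and
$\LBD=\obj_{\mathrm{LS}^0}=-\infty$.\\[3pt]
\multicolumn{2}{l}{\textbf{LD iteration}}\\
(1.a) & Choose a point of $Z$.\\
(1.b) & Evaluate this point.\\
(1.c) & Choose $\pi_1^k,\dots,\pi_s^k$.\\
(1.d) & Solve the Lagrangian subproblems, store their cuts, and replace
$\LBD$ by $\max\{\LBD,\obj_{\mathrm{LS}^k}\}$.\\
(1.e) & Stop if $\UBD\le\LBD+\epsilon$. Otherwise test whether
$\obj_{\mathrm{LS}^k}\ge\obj_{\mathrm{LS}^{k-1}}+\epsilon$, and increase $k$
by one. Go to (1.a) if the test succeeded, and to (2.a) if not.\\[3pt]
\multicolumn{2}{l}{\textbf{GBD iteration}}\\
(2.a) & Solve \eqref{eq:JRMP}, and replace $\LBD$ by
$\max\{\LBD,\obj_{\mathrm{JRMP}}\}$.\\
(2.b) & Evaluate the point $z$ just obtained.\\
(2.c) & Stop if $\UBD\le\LBD+\epsilon$. Otherwise go to (1.a).\\
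\hline
\end{tabular}
\end{table}

We first check that the bounds are valid. This is the usual weak duality
argument, as in \cite[Proposition~2]{ogbeli}. From now on \eqref{eq:P} is
assumed feasible. By compactness it has an optimal solution $(z^*,x^*)$, and
we put $\eta_\omega^*=c_\omega^Tx_\omega^*$ and $\eta_0^*=\obj_{\mathrm P}$.

\begin{proposition}\label{prop:valid}
The point $(z^*,\eta^*)$ is feasible for \eqref{eq:JRMP} at all times. In
particular, $\LBD\le\obj_{\mathrm P}\le\UBD$.
\end{proposition}

\begin{proof}
This holds initially, and we show that each step preserves it. New Benders
cuts are satisfied by \eqref{eq:cut}, since $v_\omega(z^*)\le\eta_\omega^*$
and $\phi_\omega(z^*)=0$. A new $\UBD$ is the cost of a feasible solution, so
it is at least $\eta_0^*$. In step (2.a), $\obj_{\mathrm{JRMP}}\le\eta_0^*$.
In step (1.d), summing the earlier Lagrangian cuts over $\omega$ shows that
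$x_0^*\in D^k$. Hence $(z^*,x^*)$ is feasible in the Lagrangian subproblems,
and
\[
\obj_{\mathrm{LS}_0^k}\le\textstyle\sum_\omega(\pi_\omega^k)^Tx_0^*,\qquad
\obj_{\mathrm{LS}_\omega^k}\le\eta_\omega^*-(\pi_\omega^k)^Tx_0^* .
\]
So the new Lagrangian cuts are satisfied, and addition gives
$\obj_{\mathrm{LS}^k}\le\eta_0^*$.
\end{proof}

\subsection{Reflecting the iterates}

The next proposition says that reflected points stay in $Q$ after a small
shift of $x$.

\begin{proposition}\label{prop:reflect}
Let $q^n=(z^n,x^n,r^n)\in Q$ converge to $q^\infty=(z^\infty,x^\infty,0)$,
where $z^\infty\in Z$. Then there is a vector $d$ with $c^Td<\epsilon$ such
that, after passing to a subsequence and renumbering,
\[
p^n:=2q^n-q^{n+1}+(0,d,0)\in Q\qquad\text{for all large } n .
\]
\end{proposition}

\begin{proof}
Since $Q$ is closed, $q^\infty\in Q$. Assumption~\ref{ass:slater} therefore
gives $\bar q=(z^\infty,\bar x,0)\in Q$ with $\bar x\in\ri C$. Take
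$d=\delta(\bar x-x^\infty)$, with $\delta\in(0,1)$ so small that
$c^Td<\epsilon$. Along any subsequence,
\[
p^n=2q^n-q^{n+1}+\delta\bar q-\delta q^\infty
\ \longrightarrow\ (1-\delta)q^\infty+\delta\bar q .
\]
The $x$-component of $p^n$ lies in the affine hull of $C$, and by (F1) it
tends to a point of $\ri C$. So it lies in $C$ for large $n$.

Now let $\sigma\ge0$ be one of the finitely many affine inequalities of $Q$.
If $\sigma(q^\infty)>0$, then $\sigma(p^n)$ has a positive limit. If
$\sigma(q^\infty)=0$, then the nonnegative numbers $\sigma(q^n)$ tend to
zero, and we pass to a subsequence on which they are nonincreasing. On this
and every further subsequence,
$\sigma(p^n)=2\sigma(q^n)-\sigma(q^{n+1})+\delta\sigma(\bar q)\ge0$.
\end{proof}

\begin{proposition}\label{prop:finite}
Problem \eqref{eq:JRMP} is solved only finitely many times.
\end{proposition}

\begin{proof}
Otherwise infinitely many of its solutions, say $z^1,z^2,\dots$ in order of
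appearance, produce cuts of the same kind. Let $q^n=(z^n,x^n,r^n)\in Q$ be
the solution found in evaluating $z^n$, with $r^n=0$ for optimality cuts, and
let $\ell^n=\sum_\omega\ell_\omega$ be the sum of the cut functions generated
there. By compactness, we may assume that
$(z^n,x^n)\to(z^\infty,x^\infty)\in Z\times X$. Since $\ell^n$ is affine,
\begin{equation}\label{eq:affine}
\ell^n(2z^n-z^m)=2\ell^n(z^n)-\ell^n(z^m).
\end{equation}
The estimates \eqref{eq:opt} and \eqref{eq:feas} below hold for all $n<m$, so
they persist on subsequences.

\textit{Optimality cuts.} The master problem that produced $z^m$ contained
the cuts from $z^n$, and the stopping test that followed it failed. With the
bounds used in that test,
\begin{equation}\label{eq:gap}
\ell^n(z^m)\le\obj_{\mathrm{JRMP}}\le\LBD<\UBD-\epsilon\le v(z^n)-\epsilon .
\end{equation}
Hence \eqref{eq:cut} and \eqref{eq:affine} give
\begin{equation}\label{eq:opt}
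v(2z^n-z^m)>v(z^n)+\epsilon .
\end{equation}
Apply Proposition~\ref{prop:reflect} and use $p^n$ in \eqref{eq:values}. For
large $n$,
\[
c^Tx^n+\epsilon<v(2z^n-z^{n+1})\le c^T(2x^n-x^{n+1}+d).
\]
In the limit $\epsilon\le c^Td$, a contradiction.

\textit{Feasibility cuts.} Here $\ell^n(z^m)\le0$, so \eqref{eq:cut} and
\eqref{eq:affine} give
\begin{equation}\label{eq:feas}
\phi(2z^n-z^m)\ge2\phi(z^n).
\end{equation}
By continuity $\phi(z^\infty)\ge2\phi(z^\infty)$, so the positive numbers
$\rho_n=\phi(z^n)=\|r^n\|$ tend to zero. Pass to a subsequence on which
$\rho_n$ decreases and the unit vectors $e^n=r^n/\rho_n$ converge. Apply
Proposition~\ref{prop:reflect} and use $p^n$ in \eqref{eq:values}. For large
$n$,
\[
2\rho_n\le\phi(2z^n-z^{n+1})\le\|2r^n-r^{n+1}\|
\le(2\rho_n-\rho_{n+1})+\rho_{n+1}\|e^n-e^{n+1}\| ,
\]
because $2r^n-r^{n+1}=(2\rho_n-\rho_{n+1})e^n+\rho_{n+1}(e^n-e^{n+1})$. Thus
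$\|e^n-e^{n+1}\|\ge1$, which contradicts the convergence of $e^n$.
\end{proof}

\subsection{Finite termination}

\begin{theorem}\label{thm:basic}
Let Assumptions~\ref{ass:compact} and~\ref{ass:slater} hold, and let
\eqref{eq:P} be feasible. For every $\epsilon>0$, the algorithm in
Table~\ref{tab:JD} stops after finitely many iterations, and its incumbent is
a feasible solution of cost at most $\obj_{\mathrm P}+\epsilon$. In
particular, this is true in each of the cases (a), (b) and (c).
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:finite}, an infinite run would eventually consist of
LD iterations alone. Each of them would raise the finite number
$\obj_{\mathrm{LS}^k}$ by at least $\epsilon$, although
$\obj_{\mathrm{LS}^k}\le\LBD\le\obj_{\mathrm P}$ by
Proposition~\ref{prop:valid}. So the algorithm stops. At that moment
$\UBD\le\LBD+\epsilon\le\obj_{\mathrm P}+\epsilon$, so an incumbent exists
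and has the stated cost.
\end{proof}

\begin{remark}
Inequality \eqref{eq:gap} is the classical starting point for GBD
\cite{geoffrion}, and the count of LD iterations is that of
\cite[Proposition~3]{ogbeli}. The final step for feasibility cuts, in which
directions are forced apart, is close in spirit to the angle argument for
polyhedra in \cite{boyd,lamothe}.
\end{remark}

\begin{remark}
Cases (a) and (b) do not depend on how the Slater condition is read. In case
(a), Assumption~\ref{ass:slater} holds automatically, with $C$ the whole
space. In case (b), Proposition~\ref{prop:reflect} is not needed, since
\eqref{eq:opt} and \eqref{eq:feas} already exclude $z^m=z^n$.
\end{remark}

\begin{remark}
The multiplier sets can be unbounded under our assumptions. Suppose that $X$
is polyhedral, that a binary component of $x_0$ is fixed at $0$, and that its
copy ranges over $[0,1]$. The matching component of $\mu_\omega$ in
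\eqref{eq:BPP} can then be decreased without limit. So the argument from
bounded multiplier sets does not cover case (a), whereas reflection does.
\end{remark}

\section{Enhancements to joint decomposition}

\subsection{Convex relaxation and domain reduction}

The enhanced algorithm \cite[Table~2]{ogbeli} adds three operations. The
first two shrink $Z$ by tightening variable bounds, and none of them changes
$X$.
\begin{enumerate}
\item[(E1)] Initially and in each LD iteration, every component of $x_0$ is
minimized and maximized over a relaxation of \eqref{eq:P} with the current
variable bounds, subject also to $\LBD\le c^Tx\le\UBD$ and $x_0\in D^k$. The
results become its new bounds.
\item[(E2)] Each GBD iteration begins by solving a convex relaxation (JRMPR)
of \eqref{eq:JRMP}. Put $G=\UBD-\obj_{\mathrm{JRMPR}}$. If a bound
$z_j\le z_j^{up}$ has multiplier $u>0$, then $z_j\ge z_j^{up}-G/u$ is
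imposed. If a bound $z_j\ge z_j^{lo}$ has multiplier $u>0$, then
$z_j\le z_j^{lo}+G/u$ is imposed.
\item[(E3)] If $\obj_{\mathrm{JRMPR}}\ge\LBD+\epsilon$, then \eqref{eq:JRMP}
is skipped, and the value and solution of (JRMPR) take its place in steps
(2.a) and (2.b).
\end{enumerate}

\begin{remark}
This description corrects two details of the printed algorithm, and the
theorem below concerns the corrected version. First, (E2) follows
\cite[Propositions~7 and~8]{ogbeli}; the update formula displayed after those
propositions interchanges the two kinds of multipliers. Second, a solution of
(JRMPR) may lie outside $Z$, and must then not become the incumbent. Our
evaluation rule makes this check, which is not stated in
\cite[Table~2]{ogbeli}. Neither point concerns Theorem~\ref{thm:basic}.
\end{remark}

\subsection{Finite termination of the enhanced method}

The following result is \cite[Theorem~2]{ogbeli} without conditions (a)--(c).
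It is reduced to the basic case in the same way as there.

\begin{theorem}\label{thm:enhanced}
Theorem~\ref{thm:basic} remains true when (E1)--(E3) are added to the
algorithm.
\end{theorem}

\begin{proof}
The new operations preserve the assertion of Proposition~\ref{prop:valid}.
In (E1), the solution $(z^*,x^*)$ is feasible for the bounding problems, so
it obeys the new bounds. In (E2), the point $(z^*,\eta^*)$ is feasible for
(JRMPR), so the multiplier $u$ of an upper bound satisfies
\[
\obj_{\mathrm{JRMPR}}\le\eta_0^*+u(z_j^*-z_j^{up})
\le\UBD+u(z_j^*-z_j^{up}).
\]
This says that $z_j^*\ge z_j^{up}-G/u$, and lower bounds are symmetric. In
(E3), $\obj_{\mathrm{JRMPR}}\le\eta_0^*$.

The bound $\LBD$ is finite after the first LD iteration and never exceeds
$\obj_{\mathrm P}$. Each skip in (E3) raises it by at least $\epsilon$, so
there are finitely many skips. The proof of Proposition~\ref{prop:finite}
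applies unchanged, because $Q$ is the same and all solutions of
\eqref{eq:JRMP} lie in the original set $Z$. Hence there are finitely many
GBD iterations, and we conclude as in Theorem~\ref{thm:basic}.
\end{proof}

\section{Concluding Remarks}

Finite convergence of joint decomposition has been derived from weak duality,
compactness and one reflection. Propositions~\ref{prop:reflect}
and~\ref{prop:finite} take the place of Propositions~4--6 of \cite{ogbeli}
and of the results of Benders and Geoffrion on which those rely. The
resulting theorem also covers problems that have nonpolyhedral convex
subproblems, continuous complicating variables and feasibility cuts all at
once. Like the original proof, ours gives no bound on the number of
iterations. A quantitative form of Proposition~\ref{prop:reflect} would be a
natural first step toward one.

\end{document}
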